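\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\M}{\mathcal M}
\newcommand{\dM}{d_{\mathcal M}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\one}{\mathbf 1}

\title{Sharp Depth Windows for EntroPath:\\
Geodesic Recovery without Spectral Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

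\begin{document}
\maketitle

\begin{abstract}
We study the depths $k$ at which the free-energy dissimilarity of the maximum
entropy random walk (MERW) recovers squared geodesic distance. The main theorem
of Rola's EntroPath paper asserts that, under spectral convergence of the
graphs, recovery holds pair by pair along some unspecified sequence of depths.
We show that spectral convergence does not imply this. For neighbourhood graphs
we replace the theorem by a non-asymptotic bound that is uniform over all pairs
and needs no spectral convergence. For $n$ uniform samples from a $d$-manifold,
with bandwidth $\eps$ and degrees of order $m=n\eps^d\gg\log n$, we then find
the exact window of depths. It is $\eps^{-1}\ll k\ll\eps^{-2}/\log n$ if
$d\ge4$. If $d\le3$, one needs in addition
$k\ll\eps^{-1}(m/\log n)^{1/(4-d)}$, because rare dense regions raise the
Perron eigenvalue. Apart from two narrow ranges of bandwidths, we prove that
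these conditions are necessary and sufficient on every closed curve or surface
and on homogeneous manifolds of every dimension. We also prove recovery for the
adaptive nearest-neighbour graph that EntroPath uses. There the limit is the
distance of a density-dependent conformal metric.
\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
Varadhan's formula \cite{Varadhan} says that $-4t$ times the logarithm of the
heat kernel of a closed manifold tends to the squared geodesic distance as
$t\to0$. Several manifold-learning methods apply this formula to a graph built
from data. EntroPath \cite{Rola} does so with the maximum entropy random walk.
For an affinity matrix $A$ with Perron eigenvalue $\lmax$, its dissimilarity is
$D_{ij}(k)=-\log[(A/\lmax)^k]_{ij}$. The main theorem of \cite{Rola} assumes
that $\lmax I-A$ converges spectrally to a Schr\"odinger operator. It concludes
that $4t_nD_{ij}$ tends to the squared distance for some sequence $t_n\to0$.
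It gives no rate and does not identify the sequence.

The difficulty is that two limits have to be taken together. Entries of
$(A/\lmax)^k$ carry a factor of order $1/n$, so $t_n$ must be $o(1/\log n)$.
At such times the heat kernel between distant points is smaller than every
power of $1/n$. Convergence of eigenpairs says nothing about quantities of this
size.

MERW has a second difficulty, which row-normalised walks do not have. Its
normalisation is global, so one unusually dense patch of data can raise $\lmax$
and penalise every step of every path. Whether this destroys the geometry turns
out to depend on the dimension.

\paragraph{Contributions.}
\begin{itemize}
\item We give a counterexample to the theorem of \cite{Rola} as stated
  (Proposition~\ref{prop:counter}). Its hypothesis therefore has to be changed.
\item For neighbourhood graphs we prove a discrete Varadhan formula with an
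  explicit error, uniformly over all pairs (Theorem~\ref{thm:main}). With no
  spectral hypothesis, a successful sequence of depths exists if and only if
  $\eps\log n\to0$. If the Perron vector converges uniformly, the successful
  times are exactly $\eps\ll t\ll1/\log n$ (Theorem~\ref{thm:window}).
\item For random samples we find the exact window on curves, surfaces and
  homogeneous manifolds, down to nearly logarithmic degrees
  (Theorem~\ref{thm:random}). The form of the window changes at dimension four.
\item For the graph built by the EntroPath algorithm and any smooth positive
  density $p$, we prove recovery of the distance of the metric $p^{2/d}g$ in an
  explicit window (Corollary~\ref{cor:knn}).
\end{itemize}

\paragraph{Paper organisation.}
Section~\ref{sec:merw} defines the walk and the class of graphs.
Section~\ref{sec:fed} recalls the dissimilarity and gives the counterexample.
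The deterministic results are in Section~\ref{sec:geo} and the random ones in
Sections~\ref{sec:random} and~\ref{sec:alg}. Section~\ref{sec:related} credits
earlier results and techniques, and Section~\ref{sec:conclusion} lists what
remains open. Full proofs of the three theorems are in
Appendices~\ref{app:main}--\ref{app:nec}.

\section{Maximum Entropy Random Walk}\label{sec:merw}

\subsection{Setup and notation}

Throughout, $(\M,g)$ is a smooth, closed, connected Riemannian manifold of
dimension $d\ge1$, dilated to have volume one. Its distance is $\dM$ and its
balls are $B(x,r)$. Integrals are with respect to volume unless another measure
is shown. The vertices $1,\dots,n$ sit at points $x_i\in\M$, and
$d_{ij}=\dM(x_i,x_j)$. The letters $c,C$ denote positive constants that may
change from line to line.

Let $A$ be symmetric, nonnegative and irreducible, with Perron eigenvalue
$\lmax$ and unit Perron vector $\psi$. Put $\tilde A=A/\lmax$. The MERW
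\cite{Burda} has transition matrix $T_{ij}=\tilde A_{ij}\psi_j/\psi_i$.

We fix a profile $\eta$ that is positive and Lipschitz on $[0,1]$ and zero on
$(1,\infty)$, with
\[
 \int_{\R^d}\eta(|z|)\,dz=1,\qquad \nu:=\int_{\R^d}z_1^2\,\eta(|z|)\,dz .
\]
Up to normalisation, this covers the indicator, the truncated Gaussian and the
truncated $\alpha$-decay profile.

\subsection{Geometric graphs and approximate ground states}

\begin{assumption}[Geometric graph]\label{ass:geo}
Let $0<\eps\le\delta$. We call $A$ \emph{$(\eps,\delta)$-geometric} if the
following hold.
\begin{itemize}
\item[(G1)] There is a Borel partition $U_1,\dots,U_n$ of $\M$ with
  $U_i\subset B(x_i,\delta\eps)$ and $|n\vol(U_i)-1|\le\delta$.
\item[(G2)] After multiplying $A$ by a positive constant,
  $n\eps^dA_{ij}\le2\max\eta$ for all $i,j$, and
  \[
   |n\eps^dA_{ij}-\eta(d_{ij}/\eps)|\le\delta
   \ \text{ if } d_{ij}\le(1-\delta)\eps,
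   \qquad A_{ij}=0\ \text{ if } d_{ij}\ge(1+\delta)\eps .
  \]
\end{itemize}
\end{assumption}

The assumption is preserved when $\delta$ is increased. Kernel graphs on uniform
samples satisfy it with $\delta\to0$ once the degrees grow faster than $\log n$
(Lemma~\ref{lem:base}). It does not imply that the potential in $\lmax I-A$
stays bounded on the diffusive scale, where the potential may be as large as
$\delta/\eps^2$.

\begin{definition}[Approximate ground state]\label{def:gs}
Fix $L\ge0$. A positive vector $u$ is a \emph{$\kappa$-ground state} of an
$(\eps,\delta)$-geometric matrix $A$ if
\[
 Au\ge e^{-\kappa}\lmax u
 \qquad\text{and}\qquad
 |\log u_i-\log u_j|\le\delta+Ld_{ij}\quad\text{for all }i,j .
\]
\end{definition}

The degrees of a geometric matrix agree up to a factor $1+O(\delta)$. Hence the
constant vector is always a $C\delta$-ground state.

\section{Free-Energy Dissimilarity}\label{sec:fed}

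\subsection{Definition and time scale}

The dissimilarity of \cite{Rola} at depth $k\ge1$ is
\[
 D_{ij}(k)=-\log\sqrt{T^k_{ij}T^k_{ji}}=-\log(\tilde A^k)_{ij}.
\]
On a geometric graph we associate with the depth $k$ the time
\begin{equation}\label{eq:time}
 t=\tfrac12\nu\eps^2k .
\end{equation}
This is the time $k/\lmax$ of \cite{Rola} when $A$ is given the diffusive scale
$\lmax=2/(\nu\eps^2)$. Rescaling $A$ does not change $D$.

\begin{definition}[Recovery]
Along a sequence of graphs, the depths $k_n$ give \emph{recovery} if
$\max_{i,j}|4t_nD_{ij}(k_n)-d_{ij}^2|\to0$.
\end{definition}

We usually omit the index $n$.

\subsection{Spectral convergence does not suffice}

The hypothesis in \cite{Rola} is that $\lmax\to\infty$ and that each eigenvalue
and interpolated eigenvector of $H_n=\lmax I-A_n$ converges to its counterpart
for $-\Delta_\M+V$, with $V$ continuous.

\begin{proposition}[Counterexample]\label{prop:counter}
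On $\M=\R/\mathbb Z$ there are matrices $A_n$ that satisfy this hypothesis with
$V=0$, but for which no sequences $k_n\ge1$ and $t_n>0$ give
$4t_nD_{ij}(k_n)\to d_{ij}^2$ at both of the pairs $(0,\frac12)$ and
$(0,\frac18)$.
\end{proposition}

\begin{proof}
Let $n$ run through powers of two and let $x_i=i/n$. With $S$ the cyclic shift
and $J$ the all-ones matrix, put $A_n=n^2(S+S^{-1}+2I)+n^{-2}J$. Then
$\lmax=4n^2+1/n$. The eigenvectors of $H_n$ are the Fourier modes, with
eigenvalues $4n^2\sin^2(\pi l/n)+n^{-1}\one_{l\ne0}\to4\pi^2l^2$. So the
hypothesis holds.

The matrix $\tilde A$ is stochastic with entries at least $n^{-4}/5$, and hence
so are its powers. Also, $\tilde A^k$ is a convex combination of $J/n$ and the
$k$-th power of the lazy walk with weights $(\frac14,\frac12,\frac14)$. The lazy
walk maps nonincreasing functions of the distance from $x_i$ to functions of the
same kind. Thus at least $nd_{ij}$ entries of row $i$ are as large as
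$(\tilde A^k)_{ij}$. For every $k\ge1$ we get
\[
 \log(nd_{ij})\le D_{ij}(k)\le4\log n+\log5 .
\]
The ratio of the two dissimilarities is at most $4+o(1)$, whereas the ratio of
the squared distances is $16$.
\end{proof}

\begin{remark}[The diagonal argument]
The last step of the proof in \cite{Rola} needs $t_n$ to decrease slowly enough
for a fixed-time approximation to persist, and also faster than $1/\log n$. In
the example these requirements are incompatible.
\end{remark}

\section{Geodesic Approximation}\label{sec:geo}

\begin{theorem}[Uniform geodesic approximation for MERW]\label{thm:main}
There are $c,C>0$, depending only on $\M$, $\eta$ and $L$, with the following
property. Let $A$ be $(\eps,\delta)$-geometric with a $\kappa$-ground state. Let
$t$ be given by \eqref{eq:time}, and suppose that
\[
 E:=\delta+\sqrt t+\frac{\eps}{t}+t\log n\le c .
\]
Then, for all $i,j$,
\begin{equation}\label{eq:main}
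 \boxed{\,-CE\;\le\;4tD_{ij}(k)-\dM(x_i,x_j)^2\;\le\;
 CE+C\kappa\,\frac{t^2}{\eps^2}.\,}
\end{equation}
\end{theorem}

For $E$ to tend to zero we need
\[
 \text{(W1)}\quad t/\eps\to\infty,\qquad\qquad\text{(W2)}\quad t\log n\to0 .
\]
Neither condition can be relaxed.

\begin{theorem}[Window of depths]\label{thm:window}
Let $A_n$ be $(\eps_n,\delta_n)$-geometric with $\delta_n\to0$.
\begin{itemize}
\item[(a)] Recovery implies {\rm(W1)} and {\rm(W2)}.
\item[(b)] Some sequence of depths gives recovery if and only if
  $\eps_n\log n\to0$.
\item[(c)] Suppose that $\max_i|\sqrt n\,\psi_i-\psi_\infty(x_i)|\to0$ for a
  positive Lipschitz function $\psi_\infty$. Then a sequence of depths gives
  recovery if and only if it satisfies {\rm(W1)} and {\rm(W2)}.
\end{itemize}
\end{theorem}

\begin{remark}[Comparison with the EntroPath theorem]
Part (b) gives the conclusion of \cite{Rola}, uniformly over pairs, without any
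assumption on eigenvalues or eigenvectors. Part (c) treats the Schr\"odinger
regime considered there, since the ground state of $-\Delta_\M+V$ is positive
and $C^1$. It asks for uniform convergence of one eigenvector in place of $L^2$
convergence of all of them.
\end{remark}

\begin{proof}[Proof sketch]
Appendix~\ref{app:main} proves Theorem~\ref{thm:main} in four steps, and
Appendix~\ref{app:window} proves Theorem~\ref{thm:window}. No continuum heat
kernel is used.

\textbf{Step 1 (Exponential tilting).} Conjugating $\tilde A$ by the exponential
of a smoothed distance function bounds $D_{ij}$ from below.

\textbf{Step 2 (Poincar\'e inequalities).} The ground state turns $\tilde A$
into a reversible chain $P$, at a cost of $\kappa$ per step. This chain
satisfies weighted Poincar\'e inequalities above the scale $\eps$.

\textbf{Step 3 (Moving entropy estimate).} We average the logarithm of the
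density of $P^s$ against a weight that moves along a geodesic by $v\eps$ per
step. The average falls by at most about $v^2/(2\nu)$ per step. The irregularity
of the graph changes this only by a \emph{relative} error $O(\delta)$, so $v$
may be far smaller than $\delta$.

\textbf{Step 4 (Combining).} Weights started at $x_i$ and $x_j$ meet at the
midpoint, where Jensen's inequality bounds $D_{ij}$ from above.
\end{proof}

\section{Geometric Regimes on Random Samples}\label{sec:random}

From now on $\M$ is isometrically embedded in a Euclidean space. We call it
\emph{homogeneous} if the rigid motions that preserve it act transitively on it.
Examples are round spheres, products of circles and the groups $SO(q)$. Let
$X_1,\dots,X_n$ be independent uniform points of $\M$, and put
\[
 W(x,y)=\eps^{-d}\eta(\|x-y\|/\eps),\qquad A_{ij}=W(X_i,X_j)/n,\qquad m=n\eps^d .
\]
We make no assumption on the Perron vector. A third condition now appears:
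\[
 \text{(W3)}\quad \frac{t^{4-d}\log n}{n\eps^4}
 =\Bigl(\frac t\eps\Bigr)^{4-d}\frac{\log n}{m}\longrightarrow0 .
\]

\begin{theorem}[Sharp window for random graphs]\label{thm:random}
Let $\eps\to0$ and $m/\log n\to\infty$. If $d=4$, assume also that
$m/\log^2n\to\infty$.
\begin{itemize}
\item[(a)] Suppose that $d\le2$, or that $\M$ is homogeneous, or that
  $t^2/(n\eps^{d+2})\to0$. Then {\rm(W1)--(W3)} imply recovery in probability.
\item[(b)] If $d\le3$, assume that either $n\eps^4\ge1$ or
  $n\eps^4\le n^{-\alpha}$ for a fixed $\alpha>0$. Then, on every $\M$, recovery
  in probability implies {\rm(W1)--(W3)}.
\item[(c)] Let $d\le3$ and $n\eps^4\le n^{-\alpha}$. Suppose that $t\to0$ and
  that the ratio in {\rm(W3)} tends to infinity. Then
  $\min\{4tD_{ij}(k):d_{ij}\ge r\}\to\infty$ in probability for every fixed
  $r>0$.
\end{itemize}
\end{theorem}

For example, take $\eps=n^{-b}$ with $0<b<1/d$. On every curve, every surface
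and every homogeneous manifold, recovery holds if and only if $k$ lies in the
following window.
\begin{center}
\begin{tabular}{ll}
\toprule
Regime & Depths that give recovery\\
\midrule
$d\ge4$, or $b\le1/4$ & $\eps^{-1}\ll k\ll\eps^{-2}/\log n$\\
$d\le3$ and $b>1/4$ & $\eps^{-1}\ll k\ll\eps^{-1}(m/\log n)^{1/(4-d)}$\\
\bottomrule
\end{tabular}
\end{center}
If $b\le1/(d+2)$, the table is valid on every $\M$.

\begin{remark}[Why dimension four]
The following heuristic is not used in the proofs. Among regions of radius
$R\eps$, the densest has a relative excess of points of order
$\sqrt{\log n/(mR^d)}$. Confining the walk to such a region costs $R^{-2}$ per
step. For $d\le3$ the gain exceeds the cost once $R^{4-d}\gg m/\log n$, and for
$d\ge4$ it never does. Crossing $\M$ in time $t$ costs about $(\eps/t)^2$ per
step, so the relevant scale is $R=t/\eps$.
\end{remark}

\begin{proof}[Proof sketch]
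Appendix~\ref{app:suff} proves (a) by constructing a $\kappa$-ground state with
$\kappa\ll\eps^2/t^2$. This can be polynomially smaller than the degree
fluctuations. We take $u=(\lambda-A)^{-1}\one$ and lower $\lambda$ towards
$\lmax$ in $O(\log n)$ stages. At each stage, flatness of $u$ up to a constant
factor gives Green function bounds. Concentration of measure then improves the
factor to $1+o(1)$, which allows the next stage.

Appendix~\ref{app:nec} proves (b) and (c). A change of measure shows that some
small ball has a top eigenvalue well above that of nearly all other balls. This
gap forces the entries of $\tilde A^k$ to decay faster than the Gaussian rate.
\end{proof}

\section{Application to the EntroPath Algorithm}\label{sec:alg}

Let the $X_i$ now have a smooth positive density $p$. Let $\sigma_i$ be the
Euclidean distance from $X_i$ to its $k_{\rm NN}$-th nearest neighbour. The
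algorithm of \cite{Rola} uses the self-tuning affinity of \cite{ZP} on the
symmetrised neighbour graph:
\[
 A_{ij}=\exp\Bigl(-\frac{\|X_i-X_j\|^2}{\sigma_i\sigma_j}\Bigr)\,
 \one\{\|X_i-X_j\|\le\max(\sigma_i,\sigma_j)\}.
\]
Let $\omega_d$ be the volume of the Euclidean unit ball. Take
$\eta(s)\propto e^{-s^2}\one_{s\le1}$ and
\[
 \eps=\bigl(k_{\rm NN}/(n\omega_d)\bigr)^{1/d},\qquad
 \beta=\sqrt{\log n/k_{\rm NN}}+\eps .
\]

\begin{corollary}[Adaptive neighbour graph]\label{cor:knn}
Let $d_p$ be the distance of the metric $p^{2/d}g$. If {\rm(W1)} and {\rm(W2)}
hold and $\beta t^2/\eps^2\to0$, then
$\max_{i,j}|4tD_{ij}(k)-d_p(X_i,X_j)^2|\to0$ in probability.
\end{corollary}

\begin{proof}
The hypotheses give $\beta\to0$. All the following statements hold with
probability tending to one. The sampling law is the volume of $p^{2/d}g$, so the
first paragraph of the proof of Lemma~\ref{lem:base} gives (G1) for this metric
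with $\delta\to0$. By Chernoff's bound,
$\sigma_i=(1+O(\beta))\,\eps\,p(X_i)^{-1/d}$ for all $i$. For pairs at distance
$O(\eps)$, both $\|X_i-X_j\|/\sigma_i$ and $\|X_i-X_j\|/\sigma_j$ therefore
equal $(1+O(\beta))\,d_p(X_i,X_j)/\eps$. This gives (G2).

Since $\eta$ is nonincreasing, the degree of $i$ lies, up to a fixed factor,
between the two sums $\sum_j\eta\bigl((1\pm C\beta)d_p(X_i,X_j)/\eps\bigr)$. By
Bernstein's inequality both are $(1+O(\beta))n\eps^d$ for all $i$. So the
constant vector is a $C\beta$-ground state, and Theorem~\ref{thm:main} applies
on $(\M,p^{2/d}g)$.
\end{proof}

Such depths exist whenever $\log n\ll k_{\rm NN}\ll n/\log^dn$. The recovered
distance is a multiple of $\dM$ only when $p$ is constant.

\section{Related Work}\label{sec:related}

\paragraph{Varadhan's formula on graphs.}
The dissimilarity and the proposed limit are due to Rola \cite{Rola}. HeatGeo
\cite{Huguet} uses a related construction for the graph heat kernel. Hashimoto,
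Alvarez-Melis and Jaakkola \cite{HAJ} obtain a Varadhan formula for the simple
random walk by fixing a small time, letting $n\to\infty$ and subtracting an
offset. Hashimoto, Sun and Jaakkola \cite{HSJ} take limits in the same order for
Laplace-transformed hitting times, with $n\eps^{d+2}\gg\log n$. In the opposite
order one obtains the hop distance \cite{Crane,Keller}. The closest precedent
for our joint limit and for (W1) is the work of Schwarz, Sturm and Wardetzky
\cite{SSW} on planar isoradial graphs. Cheng and Wu \cite{CW} approximate the
heat semigroup by graph transition matrices and leave sharp entrywise rates
open. Heat kernel bounds derived from doubling and Poincar\'e inequalities, as
in \cite{GB}, do not identify the constant in the exponent.

\paragraph{Maximum entropy random walk and localisation.}
Burda et al.\ \cite{Burda} explained the localisation of MERW through Lifshitz
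states. Chakraborty and Luh \cite{CL} prove a localisation transition for the
Perron vector of a one-dimensional band random graph. Their work rests on the
same balance between degree fluctuations and confinement, and it concerns
eigenpairs rather than distances. The special role of dimension four is known
for weak random potentials \cite{MW,GL}. See also \cite{Flury,IV} for crossing
walks at weak disorder.

\paragraph{Geodesic and shortest-path methods.}
The conformal metric in Corollary~\ref{cor:knn} is also the limit of hop
distances in neighbour graphs \cite{AvL}. Minimax rates for geodesic distance
estimation are studied in \cite{ACC,ABL}. Our results describe one estimator and
do not improve those rates.

\paragraph{Techniques.}
Exponential tilting is Davies' method \cite{Davies}. Averaging the logarithm of
a heat kernel against a weight goes back to Nash \cite{Nash}; see also Fabes and
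Stroock \cite{FS}. For sharp bounds with rough coefficients in the continuum,
see Norris and Stroock \cite{NS} and Norris \cite{Norris}. Partitions as in (G1)
are standard in the study of graph Laplacians \cite{CGT}. The vector
$(\lambda-A)^{-1}\one$ is the landscape function of Filoche and Mayboroda
\cite{FM}. Talagrand's inequality \cite{Talagrand} was applied to Anderson
eigenvalues in \cite{BFK}. Appendix~\ref{app:nec} uses the IMS localisation
formula \cite{CFKS} and weights of Agmon type \cite{Agmon}.

\section{Conclusion}\label{sec:conclusion}

On neighbourhood graphs, the MERW free energy recovers squared geodesic distance
uniformly, and spectral convergence is not needed. Three effects limit the
depth. The walk needs many more steps than the hop diameter. The time must be
short enough to suppress an offset of order $\log n$. On random graphs in
dimensions one to three, it must also be short enough that rare dense regions do
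not affect the normalisation.

\paragraph{Limitations and future work.}
On non-homogeneous manifolds with $d\ge3$, we prove sufficiency of (W1)--(W3)
only when $t^2\ll n\eps^{d+2}$. We expect this restriction to be removable, but
we have no proof. The two ranges of bandwidths that we do not settle are
$n^{-o(1)}\le n\eps^4<1$ for $d\le3$, and $m=O(\log^2n)$ for $d=4$. We do not
claim that the rate in \eqref{eq:main} or the upper end of the window in
Corollary~\ref{cor:knn} is optimal. Bounded degrees, untruncated kernels and
manifolds with boundary are not covered.

\begin{thebibliography}{99}\small
\bibitem{ABL} E. Aamari, C. Berenfeld, C. Levrard. Optimal reach estimation and
metric learning. arXiv:2207.06074.
\bibitem{Agmon} S. Agmon. \emph{Lectures on Exponential Decay of Solutions of
Second-Order Elliptic Equations}. Princeton University Press, 1982.
\bibitem{AvL} M. Alamgir, U. von Luxburg. Shortest path distance in random
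$k$-nearest neighbor graphs. \emph{ICML}, 2012.
\bibitem{ACC} E. Arias-Castro, P. A. Chau. Minimax estimation of distances on a
surface and minimax manifold learning in the isometric-to-convex setting.
arXiv:2011.12478.
\bibitem{BFK} M. Biskup, R. Fukushima, W. K\"onig. Eigenvalue fluctuations for
lattice Anderson Hamiltonians. arXiv:1406.5268.
\bibitem{Burda} Z. Burda, J. Duda, J. M. Luck, B. Waclaw. Localization of the
maximal entropy random walk. \emph{Phys. Rev. Lett.} 102, 160602, 2009.
\bibitem{CGT} J. Calder, N. Garc\'ia Trillos. Improved spectral convergence
rates for graph Laplacians on $\eps$-graphs and $k$-NN graphs. \emph{Appl.
Comput. Harmon. Anal.} 60, 2022.
\bibitem{CL} S. Chakraborty, K. Luh. An $n^{3/5}$ localization-delocalization
transition at the upper spectral edge of band random graphs. arXiv:2612.22704.
\bibitem{CW} X. Cheng, N. Wu. Learning manifold diffusion semigroups from graph
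transition matrices. arXiv:2605.25383.
\bibitem{Crane} K. Crane, C. Weischedel, M. Wardetzky. Geodesics in heat.
arXiv:1204.6216.
\bibitem{CFKS} H. L. Cycon, R. G. Froese, W. Kirsch, B. Simon.
\emph{Schr\"odinger Operators}. Springer, 1987.
\bibitem{Davies} E. B. Davies. Explicit constants for Gaussian upper bounds on
heat kernels. \emph{Amer. J. Math.} 109, 1987.
\bibitem{FS} E. B. Fabes, D. W. Stroock. A new proof of Moser's parabolic
Harnack inequality using the old ideas of Nash. \emph{Arch. Rational Mech.
Anal.} 96, 1986.
\bibitem{FM} M. Filoche, S. Mayboroda. Universal mechanism for Anderson and weak
localization. \emph{PNAS} 109, 2012.
\bibitem{Flury} M. Flury. Coincidence of Lyapunov exponents for random walks in
weak random potentials. arXiv:math/0608357.
\bibitem{GL} P. Y. Gaudreau Lamarre. Phase transitions in asymptotically
singular Anderson Hamiltonian and parabolic model. arXiv:2008.08116.
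\bibitem{GB} F. G\"obel, G. Blanchard. Volume doubling condition and a local
Poincar\'e inequality on unweighted random geometric graphs. arXiv:1907.03192.
\bibitem{HAJ} T. B. Hashimoto, D. Alvarez-Melis, T. S. Jaakkola. Word, graph and
manifold embedding from Markov processes. arXiv:1509.05808.
\bibitem{HSJ} T. B. Hashimoto, Y. Sun, T. S. Jaakkola. From random walks to
distances on unweighted graphs. arXiv:1511.00573.
\bibitem{Huguet} G. Huguet et al. A heat diffusion perspective on geodesic
preserving dimensionality reduction. \emph{NeurIPS}, 2023.
\bibitem{IV} D. Ioffe, Y. Velenik. Crossing random walks and stretched polymers
at weak disorder. arXiv:1002.4289.
\bibitem{Keller} M. Keller, D. Lenz, F. M\"unch, M. Schmidt, A. Telcs. Note on
short time behavior of semigroups associated to selfadjoint operators.
arXiv:1509.01993.
\bibitem{MW} F. Merkl, M. V. W\"uthrich. Phase transition of the principal
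Dirichlet eigenvalue in a scaled Poissonian potential. \emph{Probab. Theory
Related Fields} 119, 2001.
\bibitem{Nash} J. Nash. Continuity of solutions of parabolic and elliptic
equations. \emph{Amer. J. Math.} 80, 1958.
\bibitem{Norris} J. R. Norris. Heat kernel asymptotics and the distance function
in Lipschitz Riemannian manifolds. \emph{Acta Math.} 179, 1997.
\bibitem{NS} J. R. Norris, D. W. Stroock. Estimates on the fundamental solution
to heat flows with uniformly elliptic coefficients. \emph{Proc. London Math.
Soc.} 62, 1991.
\bibitem{Pearcy} C. Pearcy. An elementary proof of the power inequality for the
numerical radius. \emph{Michigan Math. J.} 13, 1966.
\bibitem{Rola} P. Rola. EntroPath: Maximum entropy path ensemble embedding for
manifold learning. arXiv:2607.06497.
\bibitem{SSW} S. Schwarz, A. Sturm, M. Wardetzky. Heat kernel asymptotics for
scaling limits of isoradial graphs. arXiv:2301.06852.
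\bibitem{Talagrand} M. Talagrand. Concentration of measure and isoperimetric
inequalities in product spaces. \emph{Publ. Math. IH\'ES} 81, 1995.
\bibitem{Varadhan} S. R. S. Varadhan. On the behavior of the fundamental
solution of the heat equation with variable coefficients. \emph{Comm. Pure Appl.
Math.} 20, 1967.
\bibitem{ZP} L. Zelnik-Manor, P. Perona. Self-tuning spectral clustering.
\emph{NIPS}, 2004.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Constants depend only on $\M,\eta,L$, and $E$ is as small as we need. We scale
$A$ as in (G2). Fix $r_0>0$ so small that normal coordinates on every ball of
radius $4r_0$ distort distances by a factor at most two. By (G1),
$n\ge c\eps^{-d}$, so $\log k$ and $\log(1/t)$ are $O(\log n)$. Put
\[
 \eps'=(1-3\delta)\eps,\qquad K(x,y)=(\eps')^{-d}\eta(\dM(x,y)/\eps').
\]
Then $\int K(x,y)\,dy=1+O(\eps^2)$.

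If $x\in U_i\cup\{x_i\}$ and $y\in U_j$, then
$|\dM(x,y)-d_{ij}|\le2\delta\eps$. Since $\eta$ is Lipschitz and bounded below
on $[0,1]$, (G2) gives $nA_{ij}=(1+O(\delta))K(x,y)$ when $\dM(x,y)\le\eps'$.
The other points $y$ with $A_{ij}\ne0$ lie in a shell of volume
$O(\delta\eps^d)$. So every degree is $1+O(\delta)$, hence so is $\lmax$, and
\begin{equation}\label{eq:quad}
 \sum_j\tilde A_{ij}G(x_j)=\int K(x_i,y)G(y)\,dy
 +O\bigl(\delta\|G\|_\infty+\delta\eps\operatorname{Lip}G\bigr),
\end{equation}
where both norms are taken on $B(x_i,2\eps)$.

\subsection{Step 1 --- Exponential tilting}

\begin{lemma}[Tilting]\label{lem:tilt}
For $f\in\R^n$, let $\mu(f)$ be the top eigenvalue of the matrix
$S^f_{ll'}=\tilde A_{ll'}\cosh(f_l-f_{l'})$. Then
$D_{ij}(k)\ge f_j-f_i-k\log\mu(f)-\log2$.
\end{lemma}

\begin{proof}
The matrix $\mathsf B_{ll'}=\tilde A_{ll'}e^{f_{l'}-f_l}$ is nonnegative and has
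symmetric part $S^f$. So its numerical radius
$w(\mathsf B)=\max\{|z^*\mathsf Bz|:z\in\mathbb C^n,\ \|z\|=1\}$ is at most
$\mu(f)$. Every matrix satisfies $\|\mathsf B\|\le2w(\mathsf B)$ and Berger's
inequality $w(\mathsf B^k)\le w(\mathsf B)^k$ \cite{Pearcy}. Hence
$(\tilde A^k)_{ij}e^{f_j-f_i}=(\mathsf B^k)_{ij}\le2\mu(f)^k$.
\end{proof}

Mollify $\dM(x_i,\cdot)$ at scale $t$ through the exponential map. This gives a
smooth $F$ with
\[
 |F-\dM(x_i,\cdot)|\le Ct,\qquad|\nabla F|\le1+Ct,\qquad|\nabla^2F|\le C/t .
\]
Take $f_l=\theta F(x_l)$ with $\theta=d_{ij}/(2t)$, so that $\theta\eps\le CE$.
By \eqref{eq:quad} and Taylor's formula, the row sums of the nonnegative matrix
$S^f-\tilde A$ are at most $\frac12\nu\theta^2\eps^2(1+CE)$. Thus
$k\log\mu(f)\le\theta^2t(1+CE)$, and
\[
 4tD_{ij}(k)\ge4t\theta(d_{ij}-Ct)-4t^2\theta^2(1+CE)-4t\log2\ge d_{ij}^2-CE .
\]
This is the left inequality in \eqref{eq:main}.

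\subsection{Step 2 --- Ground-state transform and Poincar\'e inequalities}

For a positive vector $u$, define a reversible chain and its stationary law by
\begin{equation}\label{eq:P}
 P_{ij}=\frac{A_{ij}u_j}{(Au)_i},\qquad \pi_i\propto u_i(Au)_i .
\end{equation}
Let $u$ be the $\kappa$-ground state. Then
$\tilde A_{ij}\ge e^{-\kappa}P_{ij}u_i/u_j$, so
\begin{equation}\label{eq:doob}
 (\tilde A^k)_{ij}\ge c\,e^{-\kappa k}P^k_{ij}.
\end{equation}
We identify vectors with functions that are constant on the cells. For
$x\in U_i$ and $y\in U_j$, put $P(x,y)=P_{ij}/\vol(U_j)$ and
$\pi(x)=\pi_i/\vol(U_i)$. Then $\pi(x)P(x,y)$ is symmetric, and
Definition~\ref{def:gs} gives
\begin{equation}\label{eq:Pbounds}
\begin{gathered}
 (1-C\delta)K(x,y)\le P(x,y)\le C\eps^{-d}\one\{\dM(x,y)\le2\eps\},\\
 c\le\pi\le C,\qquad|\pi(x)-\pi(y)|\le C(\delta+\dM(x,y)).
\end{gathered}
\end{equation}
In particular, $\int|P(x,y)-K(x,y)|\,dy\le C\delta$, and $P(x,y)\ge c\eps^{-d}$
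when $\dM(x,y)\le\eps/2$. Write $f_B$ for the mean of $f$ over $B$, and
\[
 \mathcal D_pf(x)=\eps^{-d}\int_{B(x,\eps/8)}|f(y)-f(x)|^p\,dy .
\]

\begin{lemma}[Balls]\label{lem:ball}
If $B$ is a ball of radius $r\in[\eps,2r_0]$ and $p\in\{1,2\}$, then
$\int_B|f-f_B|^p\le C(r/\eps)^p\int_B\mathcal D_pf$.
\end{lemma}

\begin{proof}
In normal coordinates $B$ is convex. Split the segment from $x$ to $y$ into
$q=\lceil32r/\eps\rceil$ equal pieces. Then $|f(x)-f(y)|^p$ is at most $q^{p-1}$
times the sum of the $p$-th powers of the increments. The linear map from
$(x,y)$ to the endpoints of a given piece has Jacobian $q^{-d}$. Hence
$\iint_{B\times B}|f(x)-f(y)|^p\le Cq^{p+d}\eps^d\int_B\mathcal D_pf$. Divide by
$\vol(B)\asymp r^d$ and use Jensen's inequality.
\end{proof}

\begin{lemma}[Exponential weights]\label{lem:weight}
Let $o\in\M$, $r\in[\eps,r_0]$ and $\rho=\dM(o,\cdot)$. For $a\ge a'\ge0$ put
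$w=(a+a'\rho/r)\exp(-\sqrt{1+\rho^2/r^2})$. Let $f,f^+$ be bounded functions
with $f_{B(o,r)}=0$, and let $Z(x)=\int P(x,y)|f(y)-f^+(x)|\,dy$. Then
\begin{align}
 \iint w(x)P(x,y)|f(x)-f(y)|&\le C\int Zw,\label{eq:W1}\\
 \int(|f|+|f^+|)\,w&\le C\,\frac r\eps\int Zw.\label{eq:W2}
\end{align}
\end{lemma}

\begin{proof}
The weight $w$ varies by a bounded factor over distances $O(r)$. For
$\dM(y,y')\le\eps/8$, average the inequality
$|f(y)-f(y')|\le|f(y)-f^+(x)|+|f(y')-f^+(x)|$ over $x\in B(y,\eps/8)$. For these
$x$, both $P(x,y)$ and $P(x,y')$ are at least $c\eps^{-d}$. Integrating gives
$\int w\,\mathcal D_1f\le C\int Zw$.

To obtain \eqref{eq:W1}, apply Lemma~\ref{lem:ball} on the balls of radius
$3\eps$ centred at a maximal $\eps$-separated set. These balls have bounded
overlap, and each pair at distance at most $2\eps$ lies in one of them.

For \eqref{eq:W2}, fix $y$ and take points $y=y_0,y_1,\dots,y_q=o$ on a minimal
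geodesic, spaced by $r$ except for a possibly shorter last step. Comparing the
means of $f$ over consecutive balls $B(y_l,r)$ by Lemma~\ref{lem:ball} gives
\[
 \int_{B(y,r)}|f|\le C\frac r\eps\sum_l\int_{B(y_l,2r)}\mathcal D_1f .
\]
A point $x$ lies in at most six of the balls on the right. If it lies in one,
then $\rho(y)\ge\rho(x)+\dM(x,y)-4r$, and so
$w(y)\le Cw(x)e^{-\dM(x,y)/2r}$. Multiply by $r^{-d}w(y)$, integrate in $y$, and
use $\int e^{-\dM(x,y)/2r}dy\le Cr^d$. The result is
$\int|f|w\le C(r/\eps)\int w\,\mathcal D_1f$. Finally, $|f^+|\le Z+P|f|$ and
$\int wP|f|\le C\int w|f|$.
\end{proof}

\subsection{Step 3 --- Moving entropy estimate}

\paragraph{Idea of Step 3.}
One step of $P$ raises the logarithm of a positive function above its local mean
by an exactly known convex term. Moving the weight produces a linear term. We
bound the linear term and all errors by the same increments that appear in the
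convex term, and then minimise.

\medskip
Put $s_0=\lceil t^{-1/2}\rceil$. Let $s\mapsto\gamma_s$ be a geodesic of speed
$v\eps$, where $0\le v\le C\eps/t$. Define
\[
 r_s=\eps\sqrt s,\qquad
 \phi_s=\exp\Bigl(-\sqrt{1+\dM(\gamma_s,\cdot)^2/r_s^2}\Bigr),\qquad
 M_s=\int\phi_s\,d\pi .
\]
For $s\le k$ we have $r_s\le C\sqrt t\le r_0$ and $M_s\asymp r_s^d$.

\begin{lemma}[One step]\label{lem:step}
Let $h_s$ be positive functions with $h_{s+1}=Ph_s$ and $|\log h_s|\le t^{-2}$.
Put $\Phi_s=M_s^{-1}\int\phi_s\log h_s\,d\pi$ and $\xi_s=s^{-1/2}+vr_s+v\delta$.
Then, for $s_0\le s<k$,
\[
 \Phi_{s+1}-\Phi_s\ge-\frac{v^2}{2\nu}-C\,(v\xi_s+\xi_s^2+v^3).
\]
\end{lemma}

\begin{proof}
Write $o=\gamma_s$, $r=r_s$, $\phi=\phi_s$ and $\rho=\dM(o,\cdot)$. Let $f$ and
$f^+$ be $\log h_s$ and $\log h_{s+1}$ minus a common constant, chosen so that
$f_{B(o,r)}=0$. This does not change $\Phi_{s+1}-\Phi_s$. Put
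\[
 \zeta(x,y)=f(y)-f^+(x),\qquad
 \xi(x)=\Bigl(\frac\eps r+vr\Bigr)\Bigl(1+\frac{\rho(x)}r\Bigr)+v\delta,\qquad
 \mathcal E=\frac\eps r\,\xi\phi .
\]
Note that $\eps/r=s^{-1/2}$ and $\xi(o)=\xi_s$. Lemma~\ref{lem:weight} with
$w=\xi\phi$ gives
\begin{equation}\label{eq:absorb}
 \int\mathcal E\,(|f|+|f^+|)\le C\int Z\xi\phi,
 \qquad Z(x)=\int P(x,y)|\zeta(x,y)|\,dy .
\end{equation}

\emph{Far region.} Let $\mathcal N=\{\rho\le s^{1/4}r\}$. On $\mathcal N$ we
have $\xi\le2s^{-1/4}+Cv$, which is small. On the complement,
\begin{equation}\label{eq:far}
 \int_{\mathcal N^c}(\phi_s+\phi_{s+1})(1+\rho/r)
 \le Cr^de^{-cs^{1/4}}\le Cr^ds^{-5}.
\end{equation}
Also $|f|,|f^+|,|\zeta|\le2t^{-2}\le2s^4$. So $\mathcal N^c$ contributes
$O(r^d/s)$ to each integral below that is linear in $f^+$ or $|\zeta|$.

\emph{Decomposition.} We have $M_s(\Phi_{s+1}-\Phi_s)=I_1+I_2+I_3$, where
\[
 I_1=\int\phi\,(f^+-Pf)\,d\pi,\quad
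 I_2=\int\phi\,(Pf-f)\,d\pi,\quad
 I_3=\int\Bigl(\frac{M_s}{M_{s+1}}\phi_{s+1}-\phi\Bigr)f^+\,d\pi .
\]
Since $\int P(x,y)e^{\zeta(x,y)}dy=1$,
\[
 I_1=\iint\pi(x)\phi(x)P(x,y)\,(e^\zeta-1-\zeta).
\]
By reversibility,
$I_2=-\frac12\iint\pi(x)P(x,y)(\phi(x)-\phi(y))(f(x)-f(y))$. The function
$\log\phi$ is $(1/r)$-Lipschitz, so \eqref{eq:W1} gives
$|I_2|\le C(\eps/r)\int Z\phi\le C\int Z\xi\phi$.

\emph{Motion of the weight.} Choose a smooth function $\ell$ on $\M$ with
$\nabla\ell(o)=\dot\gamma_s$ and $\|\ell\|_{C^2}\le Cv\eps$. Put
$\chi=\langle\nabla\ell,\nabla\phi\rangle$, so that $|\chi|\le Cv\eps\phi/r$
almost everywhere. We claim that
\begin{equation}\label{eq:move}
 \phi_{s+1}-\phi=-\chi+O(\mathcal E)\qquad\text{on }\mathcal N .
\end{equation}
Moving the centre changes $\log\phi$ by $O(v\eps/r)$, and enlarging the radius
changes it by $O((1+\rho/r)/s)$. On $\mathcal N$ both changes are bounded. The
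second change and the squares of both are $O(\mathcal E/\phi)$. Where
$\rho>r_0$ we also have $v\eps/r=O(\mathcal E/\phi)$, so \eqref{eq:move} holds
there.

Where $\rho\le r_0$, the function $\log\phi$ is smooth in $x$ and in the centre,
with second derivatives $O(r^{-2})$. Its gradient in the centre is minus the
parallel transport of its gradient in $x$. The parallel transport of
$\dot\gamma_s$ to $x$ is $\nabla\ell(x)+O(v\eps\rho)$. So moving the centre
changes $\log\phi$ by $-\chi/\phi+O(v\eps\rho/r+v^2\eps^2/r^2)$. This proves
\eqref{eq:move}.

By \eqref{eq:Pbounds}, $\chi\,(\pi-\pi(o))=O(\mathcal E)$. Also
$\int\chi=-\int\phi\,\Delta\ell=O(v\eps r^d)$. Integrating \eqref{eq:move} and
using \eqref{eq:far} gives $M_{s+1}/M_s=1+O(\xi_s\eps/r)$. Therefore
\begin{equation}\label{eq:I3}
 I_3=-\pi(o)\int\chi f^++O\Bigl(\int\mathcal E|f^+|+\frac{r^d}s\Bigr).
\end{equation}

\emph{The motion as a flux.} Put
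$b(x,y)=(\ell(y)-\ell(x))/(\nu(\eps')^2)$. It is antisymmetric, and $|b|\le Cv$
when $\dM(x,y)\le2\eps$. We have
\begin{equation}\label{eq:flux}
 \int K(x,y)b(x,y)\,dy=O(v\eps),\qquad
 \int K(x,y)\phi(y)b(x,y)\,dy=\chi(x)+O(\mathcal E(x)).
\end{equation}
Indeed, in normal coordinates $z$ at $x$ the kernel $K$ is radial with second
moments $\nu(\eps')^2$, the volume density is $1+O(\eps^2)$, and
$b=\langle\nabla\ell(x),z\rangle/(\nu(\eps')^2)+O(v\eps)$. This gives the first
formula. For $\rho(x)\le r_0$ the second follows from
$\phi(y)=\phi(x)+\langle\nabla\phi(x),z\rangle+O(\phi(x)\eps^2/r^2)$. For
$\rho(x)>r_0$, both the integral and $\chi$ are
$O(v\eps\phi/r)=O(\mathcal E)$.

By \eqref{eq:flux} and the antisymmetry of $b$,
\[
 \iint K(x,y)\phi(y)\,b\,\zeta
 =-\int\chi f^++O\Bigl(\int\mathcal E(|f|+|f^+|)\Bigr).
\]
Since $v(\delta+\rho+\eps/r)\le\xi$, the bounds \eqref{eq:Pbounds} give
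\[
 \pi(o)K(x,y)\phi(y)|b|\le\pi(x)\phi(x)P(x,y)\,(|b|+C\xi(x)).
\]
Insert the last two displays into \eqref{eq:I3}, use \eqref{eq:absorb}, and add
$I_1$ and $I_2$. Let $\langle\cdot\rangle$ denote the mean under the probability
density $\pi(x)\phi(x)P(x,y)/M_s$. We obtain
\[
 \Phi_{s+1}-\Phi_s\ge\bigl\langle e^\zeta-1-\zeta-\hat b\,|\zeta|\bigr\rangle
 -\frac Cs,\qquad\hat b(x,y)=|b(x,y)|+C\xi(x).
\]

\emph{Minimisation.} For $0\le\hat b\le\frac12$ and every real $\zeta$,
\[
 e^\zeta-1-\zeta-\hat b|\zeta|\ge-\hat b^2/2-\hat b^3 .
\]
For $\zeta\ge0$ this follows from $e^\zeta-1-\zeta\ge\zeta^2/2$. For $\zeta<0$
the minimum of the left side is $-\hat b-(1-\hat b)\log(1-\hat b)$. We use this
inequality for $x\in\mathcal N$, where $\hat b$ is small. For
$x\notin\mathcal N$ we use $e^\zeta-1-\zeta\ge0$ and \eqref{eq:far}.

Finally, $|\nabla\ell|\le v\eps(1+C\rho)$ and $\int|P-K|\,dy\le C\delta$, so
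$\langle b^2\rangle\le v^2/\nu+Cv^2(\delta+r)$. Also
$\langle\xi^p\rangle\le C\xi_s^p$ for $p=1,2,3$. Since $v^2(\delta+r)\le v\xi_s$
and $1/s\le\xi_s^2$, the lemma follows.
\end{proof}

\subsection{Step 4 --- Combining at the midpoint}

Let $k'=\lfloor k/2\rfloor$, and note that $s_0/k\le C\sqrt t$. Let $\gamma$ run
along a minimal geodesic from $x_i$ to $x_j$, with $\gamma_{s_0}=x_i$ and
$\gamma_{k'}$ the midpoint. Thus $v\eps=d_{ij}/(2(k'-s_0))$ and $v\le C\eps/t$.
Put
\[
 h_s=P^s(\one_{U_i}/\pi_i)+e^{-1/t^2}.
\]
Since $\pi_i\asymp1/n$ and $t\log n\le c$, we have $|\log h_s|\le t^{-2}$.

We first show that $\Phi_{s_0}\ge-Cs_0$. Suppose that
$\dM(x,x_i)\le s_0^{1/4}r_{s_0}=s_0^{3/4}\eps$. Divide a minimal geodesic from
$x$ to $x_i$ into $s_0$ equal pieces, each of length at most $\eps/8$. With
probability at least $c$ per step, the chain follows the balls of radius
$\eps/8$ around the division points. Its last step enters $U_i$ with probability
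at least $c\pi_i$. So $h_{s_0}(x)\ge e^{-Cs_0}$. By \eqref{eq:far}, the other
points $x$ contribute $O(1)$ to $\Phi_{s_0}$.

Now sum Lemma~\ref{lem:step} over $s_0\le s<k'$. The main terms add up to
\[
 \frac{(k'-s_0)v^2}{2\nu}=\frac{d_{ij}^2}{8t}\bigl(1+O(\sqrt t)\bigr).
\]
The errors, together with $Cs_0$, add up to at most
\[
 C\bigl(s_0+v\sqrt k+\log k+kv^2(\sqrt t+\delta+v)\bigr)\le CE/t .
\]
Hence $\Phi_{k'}\ge-(d_{ij}^2+CE)/(8t)$.

The same argument applies from $x_j$ to
$h'_s=P^{s+k-2k'}(\one_{U_j}/\pi_j)+e^{-1/t^2}$. It gives the same bound for the
corresponding mean $\Phi'_{k'}$, taken with the same final weight
$\phi_{k'}\le1$. By reversibility and Jensen's inequality,
\[
 \frac{P^k_{ij}}{\pi_j}+3e^{-1/t^2}\ge\int h_{k'}h'_{k'}\,d\pi
 \ge M_{k'}\exp(\Phi_{k'}+\Phi'_{k'})
 \ge\exp\Bigl(-\frac{d_{ij}^2+CE}{4t}\Bigr).
\]
The right side is at least $e^{-C/t}\ge6e^{-1/t^2}$, so $P^k_{ij}/\pi_j$ is at
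least half of it. With \eqref{eq:doob} and $\pi_j\ge c/n$ we get
$4tD_{ij}(k)\le d_{ij}^2+CE+4t\kappa k$. Since $tk=2t^2/(\nu\eps^2)$, this is the
right inequality in \eqref{eq:main}. \qed

\section{Proof of Theorem~\ref{thm:window}}\label{app:window}

\paragraph{Necessity of (W2).}
Fix a small $r>0$. By (G1), for large $n$ the ball $B(x_i,r)$ contains at least
$cnr^d$ vertices. Since $\sum_j(\tilde A^k)_{ij}^2\le1$, one of them has
$D_{ij}\ge\frac12\log(cnr^d)$. Recovery therefore gives
$\limsup2t\log n\le r^2$. Now let $r\to0$.

\paragraph{Necessity of (W1).}
Suppose that recovery holds and that $k\eps\to\tau<\infty$ along a subsequence.
Edges have length at most $2\eps$ and all $D_{ij}$ are finite, so $\tau>0$. Then
$t/\eps\to\nu\tau/2$, and (W2) gives $\eps\log n\to0$.

Choose a smooth $F$ with $|\nabla F|\le1$ that agrees, on a small ball $B$ with
centre $x_*$, with the distance from a nearby point outside $\overline B$. Take
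vertices $x_i\to x_*$. For a small fixed $\theta>0$ we evaluate
\[
 \Sigma=\sum_j(\tilde A^k)_{ij}\,e^{\theta(F(x_j)-F(x_i))/\eps}
\]
in two ways. The sum is within a factor $n=e^{o(1/\eps)}$ of its largest term.
So recovery gives
\[
 \eps\log\Sigma\to\max_y\Bigl[\theta(F(y)-F(x_*))
 -\frac{\dM(x_*,y)^2}{2\nu\tau}\Bigr]=\frac{\nu\tau\theta^2}{2}.
\]

Next write $\tilde A_{ll'}e^{\theta(F(x_{l'})-F(x_l))/\eps}=Z_lQ_{ll'}$ with $Q$
stochastic. Then $\Sigma=\E\prod_{s<k}Z_{l_s}$, where $(l_s)$ is the chain $Q$
started at $i$. Let $\Lambda(\theta)=\log\int e^{\theta z_1}\eta(|z|)\,dz$,
which increases on $[0,\infty)$. By \eqref{eq:quad},
$\log Z_l=\Lambda(\theta|\nabla F(x_l)|)+o(1)$ uniformly. This is at most
$\Lambda(\theta)+o(1)$, with equality on $B$. In normal coordinates on $B$, the
steps of $Q$ have size $O(\eps)$ and mean $O(\theta\eps)+o(\eps)$. For small
$\theta$, Azuma's inequality shows that the chain stays in $B$ for $k$ steps
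with probability tending to one. Hence $\eps\log\Sigma\to\tau\Lambda(\theta)$.

Thus $\Lambda(\theta)=\nu\theta^2/2$ for all small $\theta>0$. By analyticity,
the bounded variable $z_1$ would be a nondegenerate Gaussian, which is
impossible. This proves (a).

\paragraph{Parts (b) and (c).}
Conditions (W1) and (W2) imply $\eps\log n\to0$. Conversely, suppose that
$\eps\log n\to0$. Apply Theorem~\ref{thm:main} with $u=\one$, $\kappa=C\delta$
and $t\asymp R\eps$. The error is
$O(\delta+\sqrt{R\eps}+R^{-1}+R\eps\log n+\delta R^2)$, which tends to zero if
$R\to\infty$ slowly enough. This proves (b). In (c), $\psi$ is a $0$-ground
state with $L=\operatorname{Lip}(\log\psi_\infty)$, after replacing $\delta_n$
by a larger null sequence. Theorem~\ref{thm:main} and (a) give the claim. \qed

\section{Proof of Theorem~\ref{thm:random}(a)}\label{app:suff}

From now on $n$ is large. For $x\in\M$ let $\mathbf a_x=(W(x,X_j)/n)_j\in\R^n$.

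\subsection{Step 1 --- Regularity of the sample}

\begin{lemma}[Base event]\label{lem:base}
There are $\delta_n\to0$, a deterministic set $\mathcal X\subset\M$ of at most
$Cn^{3d}$ points, and a permutation-invariant event $\Omega$ of probability at
least $1-n^{-5}$ on which the following hold. The matrix $A$ is
$(\eps,\delta_n)$-geometric without rescaling. For every $x\in\M$ we have
$\|\mathbf a_x\|_1=1+O(\delta_n)$, and there is $x'\in\mathcal X$ with
$\|\mathbf a_x-\mathbf a_{x'}\|_1\le C\log n/m$.
\end{lemma}

\begin{proof}
Put $\delta'=(\log n/m)^{1/(d+3)}$. The Voronoi cells of a maximal
$\delta'\eps$-separated set have diameter at most $2\delta'\eps$ and volume at
least $c(\delta'\eps)^d$. Since $m(\delta')^{d+2}/\log n\to\infty$, Chernoff's
bound shows that, with probability at least $1-n^{-6}$, every cell count is
within a factor $1\pm\delta'$ of its mean. Splitting each cell into parts of
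equal volume, one for each of its sample points, gives (G1) with
$\delta=C\delta'$.

Since $\|x-y\|=\dM(x,y)(1+O(\eps^2))$ when $\|x-y\|\le2\eps$, condition (G2) and
the estimate of $\|\mathbf a_x\|_1$ follow with $\delta_n=C(\delta'+\eps)$.

Let $\mathcal X$ be an $n^{-3}$-net. For $x'\in\mathcal X$, the shell
$\{y:|\,\|y-x'\|-\eps\,|\le n^{-3}\}$ has volume $O(n^{-3})$. With probability
at least $1-n^{-6}$, no such shell contains more than $\log n$ sample points. If
$\dM(x,x')\le n^{-3}$, the points in the shell contribute $O(\log n/m)$ to
$\|\mathbf a_x-\mathbf a_{x'}\|_1$. The other points contribute
$O(n^{-3}/\eps)=O(1/m)$, because $\eta$ is Lipschitz on $[0,1]$.
\end{proof}

\begin{lemma}[Nash bound]\label{lem:nash}
On $\Omega$, if $\max u\le4\min u$, then the chain \eqref{eq:P} satisfies
$P^s_{ij}\le Cm^{-1}(s^{-d/2}+\eps^d)$ for all $s\ge1$.
\end{lemma}

\begin{proof}
The lifted chain still has $\pi\asymp1$ and
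$c\eps^{-d}\one\{\dM\le\eps/2\}\le P\le C\eps^{-d}$. Let
$h_s=P^s(\one_{U_j}/\pi_j)$ and $y_s=\int h_s^2\,d\pi$. Then $\int h_s\,d\pi=1$,
$y_1\le C\eps^{-d}$, and
\[
 y_s-y_{s+1}=\tfrac12\iiint\pi(x)P(x,y)P(x,y')(h_s(y)-h_s(y'))^2
 \ge c\int\mathcal D_2h_s .
\]
Cover $\M$ by balls of radius $r\in[\eps,r_0]$ with bounded overlap.
Lemma~\ref{lem:ball} gives $y_s\le C(r/\eps)^2(y_s-y_{s+1})+C_1r^{-d}$, where we
may assume $C_1\ge\eps^dy_1$. The choice $r=(2C_1/y_s)^{1/d}$ is allowed unless
$y_s\le C$. It yields $y_s-y_{s+1}\ge c\eps^2y_s^{1+2/d}$, and hence
$y_{s+1}^{-2/d}\ge y_s^{-2/d}+c\eps^2$. So $y_s\le C(1+(s\eps^2)^{-d/2})$.
Reversibility and Cauchy--Schwarz give the same bound for $P^s_{ij}/\pi_j$ when
$s\ge2$. The case $s=1$ is immediate.
\end{proof}

\subsection{Step 2 --- Sensitivity of the landscape function}

Extend $A$ to bounded functions on $\M$ by
$\mathcal Af(x)=\sum_j\mathbf a_x(j)f(X_j)$. For $\lambda>\lmax$ define
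\[
 \mathcal R=\sum_{s\ge0}\lambda^{-s-1}\mathcal A^s,\qquad u=\mathcal R1,\qquad
 G_j=\mathcal R\bigl[W(\cdot,X_j)/n\bigr].
\]
The operator $\mathcal R$ preserves positivity, and $\lambda u=1+\mathcal Au$.
For deterministic $\lambda\le2$ and $\kappa\in[\eps^2,1]$, let
\[
 \mathcal G(\lambda,\kappa)=\Omega\cap
 \bigl\{\lambda>\lmax,\ \tfrac12\le\kappa u\le2\text{ on }\M\bigr\},
 \qquad
 \Gamma_p(\kappa)=\sum_{1\le s\le1/\kappa}s^{p-1-d/2}.
\]
On this event $\lambda\ge\frac12$, since $\lmax=1+o(1)$.

\begin{lemma}[Sensitivity]\label{lem:sens}
On $\mathcal G=\mathcal G(\lambda,\kappa)$, for all $x\in\M$,
\begin{equation}\label{eq:green}
 \max_jG_j(x)\le C\Gamma_1(\kappa)/m,\qquad
 \sum_jG_j(x)^2\le C\Gamma_2(\kappa)/m .
\end{equation}
If two samples $X,X'$ lie in $\mathcal G$, and primes refer to $X'$, then
\begin{equation}\label{eq:onesided}
 \kappa u(x)-\kappa u'(x)\le2\sum_{j:\,X_j\ne X'_j}G_j(x).
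\end{equation}
\end{lemma}

\begin{proof}
For $s\ge1$ put $q_s(x,j)=\lambda^{-s}(\mathbf a_x^\top A^{s-1})_j$, so that
$G_j=\sum_{s\ge1}q_s(\cdot,j)$. Since
$\mathcal Au=\lambda u-1\le\lambda(1-\kappa/4)u$, we have
$\sum_jq_s(x,j)\le4e^{-\kappa s/4}$. Also $A_{ij}\le\lambda P_{ij}u_i/u_j$, so
Lemma~\ref{lem:nash} gives
$\lambda^{-s}(A^s)_{ij}\le Cm^{-1}(s^{-d/2}+\eps^d)$. Use the first bound for the
first half of the steps and the second bound for the rest. Since
$\eps^d\le\kappa^{d/2}$, we obtain
\[
 q_s(x,j)\le Cm^{-1}s^{-d/2}e^{-c\kappa s},
\]
the case $s=1$ being immediate. Summing over $s$ gives the first part of
\eqref{eq:green}. The second part follows from
\[
 \sum_jq_s(x,j)q_{s'}(x,j)=\lambda^{-1}\sum_jq_{s+s'-1}(x,j)\,\mathbf a_x(j)
 \le C\max_jq_{s+s'-1}(x,j).
\]
For \eqref{eq:onesided}, write $u-u'=\mathcal R(\mathcal A-\mathcal A')u'$. The
unchanged points cancel. Discard the negative terms, which come from the points
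$X'_j$, and use $u'\le2/\kappa$.
\end{proof}

\subsection{Step 3 --- Flatness improves itself}

Define
\[
 \err(\kappa)=\sqrt{\frac{\Gamma_2(\kappa)\log n}m}+
 \begin{cases}
 0&\text{if $\M$ is homogeneous},\\
 \bigl(\Gamma_1(\kappa)/m+\eps^2\bigr)/\kappa&\text{otherwise}.
 \end{cases}
\]
This is a nonincreasing function of $\kappa$.

\begin{lemma}[Self-improvement]\label{lem:improve}
Suppose that $\mathcal G=\mathcal G(\lambda,\kappa)$ has probability at least
$1-n^{-4}$ and that $\err(\kappa)\le c$. Then there is a deterministic
$U\in[1/(2\kappa),2/\kappa]$ such that $\sup_\M|u/U-1|\le C\err(\kappa)$ on
$\mathcal G$, outside an event of probability at most $n^{-5}$.
\end{lemma}

\begin{proof}
Let $\bar u(x)=\E[u(x)\mid\mathcal G]$.

\emph{Concentration.} Talagrand's convex distance inequality
\cite[Theorem~4.1.1]{Talagrand} states that, for every event $\mathcal B$ in a
product probability space,
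\[
 \Prob(\mathcal B)\,\Prob\bigl(d_T(X,\mathcal B)\ge s\bigr)\le e^{-s^2/4},
 \qquad
 d_T(X,\mathcal B)=\sup_{z\ge0,\ \|z\|_2\le1}\ \inf_{X'\in\mathcal B}
 \sum_{j:X_j\ne X_j'}z_j .
\]
Fix $x$ and take $\mathcal B=\mathcal G\cap\{\kappa u(x)\le y\}$. With
$\varsigma=C\sqrt{\Gamma_2(\kappa)/m}$, Lemma~\ref{lem:sens} gives, for all real
$y$ and all $s>0$,
\[
 \Prob\bigl(\mathcal G,\ \kappa u(x)\le y\bigr)\,
 \Prob\bigl(\mathcal G,\ \kappa u(x)\ge y+s\varsigma\bigr)\le e^{-s^2/4}.
\]
Conditionally on $\mathcal G$, the variable $\kappa u(x)$ therefore has Gaussian
tails of scale $C\varsigma$ about its median, and hence about its mean. By a
union bound, outside an event of probability $n^{-5}$ we have
$\kappa|u-\bar u|\le C\varsigma\sqrt{\log n}$ on $\mathcal X$. By
Lemma~\ref{lem:base} and $\lambda u=1+\mathcal Au$, every value of $\kappa u$ is
within $C\log n/m\le C\err(\kappa)$ of a value on $\mathcal X$. It remains to
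show that $\sup\bar u/\inf\bar u\le1+C\err(\kappa)$. We can then take
$U=\inf\bar u$.

\emph{Homogeneous case.} Let $\mathcal G'$ be defined like $\mathcal G$ but
without $\Omega$. This event is invariant under the symmetries of $\M$, so
$\E[u(x)\mid\mathcal G']$ does not depend on $x$. It differs from $\bar u(x)$ by
$O(n^{-5}/\kappa)$.

\emph{General case.} By exchangeability,
$\lambda\bar u(x)=1+\E[W(x,X_1)u(X_1)\mid\mathcal G]$. Let $X'$ be the sample
with $X_1$ replaced by an independent copy. Then $X'$ is independent of $X_1$,
so
\[
 \E\bigl[W(x,X_1)u'(X_1)\one_{\mathcal G}(X')\bigr]
 =\Prob(\mathcal G)\int W(x,y)\bar u(y)\,dy .
\]
If both samples lie in $\mathcal G$, then Lemma~\ref{lem:sens}, used in both
directions, gives $|u-u'|\le C\Gamma_1(\kappa)/(m\kappa)$. The event that
exactly one of them does contributes
$O(\eps^{-d}n^{-4}/\kappa)=O(1/(m\kappa))$. Hence
\[
 \lambda\bar u(x)=1+\int W(x,y)\bar u(y)\,dy
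 +O\bigl(\Gamma_1(\kappa)/(m\kappa)\bigr).
\]
Now $\int W(x,y)\,dy=1+O(\eps^2)$ and $\bar u\le2/\kappa$. Taking the supremum
and the infimum over $x$ gives
\[
 (\lambda-1)\sup\bar u\le1+C\err(\kappa),\qquad
 (\lambda-1)\inf\bar u\ge1-C\err(\kappa).
\]
Dividing the first inequality by the second finishes the proof.
\end{proof}

\subsection{Step 4 --- Induction over scales}

\begin{proposition}[Flat ground states]\label{prop:flat}
Let $\eps^2\le\kappa\to0$ and $\err(\kappa)\to0$. With probability at least
$1-n^{-4}$, the event $\Omega$ holds and there is a positive vector $u$ with
\[
 \max u\le(1+C\err(\kappa))\min u,\qquad
 e^{-C\kappa}\lmax u\le Au\le e^{C\kappa}\lmax u .
\]
\end{proposition}

\begin{proof}
We construct deterministic pairs $(\lambda_l,\kappa_l)$ with $\kappa_l\ge\kappa$
and $\Prob(\mathcal G(\lambda_l,\kappa_l))\ge1-(l+1)n^{-5}$. On $\Omega$ we have
$\mathcal A1=1+o(1)$, so we can start from $(\lambda_0,\kappa_0)=(2,1)$.

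Given $(\lambda_l,\kappa_l)$, apply Lemma~\ref{lem:improve}. After discarding an
event of probability $n^{-5}$, we have
$(1-\epsilon_1)U\le\mathcal R1\le(1+\epsilon_1)U$, where
$\epsilon_1=C\err(\kappa)$. If $\kappa_l\le8\kappa$, stop. Otherwise put
\[
 \lambda_{l+1}=\lambda_l-\frac3{4U},\qquad
 \kappa_{l+1}=\frac1{4U}\in\Bigl[\frac{\kappa_l}8,\frac{\kappa_l}2\Bigr].
\]
Then
$\lmax\le\max_i(Au)_i/u_i\le\lambda_l-1/((1+\epsilon_1)U)<\lambda_{l+1}$. By
positivity, $\mathcal R^p1$ lies between $(1-\epsilon_1)^pU^p$ and
$(1+\epsilon_1)^pU^p$. So the landscape function at $\lambda_{l+1}$ is
\[
 \sum_{p\ge0}\Bigl(\frac3{4U}\Bigr)^p\mathcal R^{p+1}1=4U(1+O(\epsilon_1)),
\]
and $\mathcal G(\lambda_{l+1},\kappa_{l+1})$ holds.

The construction stops after $O(\log n)$ stages, so the total failure
probability stays below $n^{-4}$. At the last stage,
$(\lambda_l-16\kappa)u\le Au\le\lambda_lu$. This also places $\lmax$ in
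$[\lambda_l-16\kappa,\lambda_l]$, and the claim follows.
\end{proof}

Now assume (W1)--(W3), and take $\kappa=\omega\eps^2/t^2$ with $\omega\to0$
slowly. Then $\kappa\to0$ and $\eps^2/\kappa\to0$.

The sum $\Gamma_2(\kappa)$ is $O(\kappa^{-(4-d)/2})$ for $d\le3$, is $O(\log n)$
for $d=4$, and is $O(1)$ for $d\ge5$. So $\Gamma_2(\kappa)\log n/m\to0$, by (W3)
or by the assumption on $m$. The ratio $\Gamma_1(\kappa)/(m\kappa)$ is
$O(\kappa^{-3/2}/m)$ for $d=1$ and $O(\kappa^{-1}\log n/m)$ for $d=2$. Both tend
to zero by (W3). For $d\ge3$ it is $O(t^2/(\omega n\eps^{d+2}))$.

Thus $\err(\kappa)\to0$ in each of the three cases of the theorem.
Proposition~\ref{prop:flat} supplies a $C\kappa$-ground state with $L=0$, after
enlarging $\delta_n$. The error in Theorem~\ref{thm:main} is then
$O(E+\omega)\to0$. \qed

\section{Proof of Theorem~\ref{thm:random}(b) and (c)}\label{app:nec}

Suppose that recovery holds in probability. Then we can pick realisations in
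$\Omega$ along which the error tends to zero, and Theorem~\ref{thm:window}(a)
gives (W1) and (W2). If $d\ge4$, then (W1) implies (W3). If $d\le3$ and
$n\eps^4\ge1$, then (W2) implies (W3). So assume from now on that $d\le3$ and
$n\eps^4\le n^{-\alpha}$. Put
\[
 t_*=\Bigl(\frac{n\eps^4}{\log n}\Bigr)^{1/(4-d)}
 =\eps\Bigl(\frac m{\log n}\Bigr)^{1/(4-d)}.
\]
Condition (W3) says that $t/t_*\to0$.

\begin{proposition}[Excess decay]\label{prop:decay}
For every $\omega>0$ there is $c_\omega>0$ such that, with probability tending
to one, for all $i,j,k$ and all $0\le\theta\le c_\omega/t_*$,
\[
 D_{ij}(k)\ge\theta\,(d_{ij}-o(1))-\omega\theta^2t-\log2 .
\]
The term $o(1)$ is deterministic and does not depend on $i,j,k,\theta$.
\end{proposition}

Fix a large $R\ge1$ and put $r=Rt_*$. The constants $c,C$ below do not depend on
$R$, although the threshold for $n$ does. Consider the balls $Q$ of radius $2r$
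centred at a maximal $r$-separated set. Their number $N\asymp r^{-d}$ satisfies
$n^{\alpha/4}\le N\le n$. Let $\lambda_Q$ be the top eigenvalue of the principal
submatrix of $A$ on the sample points in $Q$, and $0$ if there are none. For a
small $a_0>0$, to be chosen independently of $R$, put
\begin{equation}\label{eq:a}
 a=a_0\sqrt{\frac{\log n}{nr^d}}
 =a_0R^{(4-d)/2}\,\frac{\eps^2}{r^2}
 =a_0R^{-d/2}\Bigl(\frac{\log n}m\Bigr)^{2/(4-d)} .
\end{equation}
In Steps 1 and 2 the sample $X$ is a Poisson process of intensity $n$, and we
keep $A_{ij}=W(X_i,X_j)/n$. The results of Appendix~\ref{app:suff} apply after
conditioning on the number of points. This number is within $n^{2/3}$ of $n$
except with probability $e^{-cn^{1/3}}$.

\subsection{Step 1 --- Extra points raise the local eigenvalue}

\begin{lemma}[Sprinkling]\label{lem:sprinkle}
There is an event $\mathcal H$ for $X$, of probability $1-O(n^{-4})$, with the
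following property. Let $Y$ be an independent Poisson process of intensity $an$
on one of the balls $Q$. Then, on $\mathcal H$,
\[
 \Prob\bigl(\lambda_Q(X\cup Y)\ge\lambda_Q(X)+ca\ \big|\ X\bigr)\ge\tfrac12 .
\]
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the event that the number of points is within $n^{2/3}$ of
$n$ and that $\Omega$ holds. If $d=3$, include also the conclusion of
Proposition~\ref{prop:flat} with $\kappa=\log n/m$. That proposition applies on
every $\M$, because $\eps^2/\kappa\le n\eps^5\to0$ and
$\err(\kappa)=O(\kappa^{1/4}+1/\log n+n\eps^5)$.

Let $\chi$ be the tent function equal to $1$ at the centre of $Q$ and to $0$
outside $Q$. For every vector $u$,
\[
 \langle u\chi,A(u\chi)\rangle=\sum_i\chi_i^2u_i(Au)_i
 -\tfrac12\sum_{i,j}A_{ij}u_iu_j(\chi_i-\chi_j)^2 .
\]
If $\max u\le4\min u$, the last sum is $O(\eps^2/r^2)\|u\chi\|^2$. Taking
$u=\one$ shows that $\lambda_Q=1+o(1)$. If $d=3$, then $\eps^2/r^2\le\kappa^2$,
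and the vector of Proposition~\ref{prop:flat} gives
$\lambda_Q\ge e^{-C\kappa}\lmax$.

Let $\varphi\ge0$ be a unit eigenvector for $\lambda_Q$, extended by zero. Put
$\hat\varphi(y)=\langle\mathbf a_y,\varphi\rangle$ and
$S=\sum_{y\in Y}\hat\varphi(y)^2$. Compress the enlarged matrix to the span of
$\varphi$ and $(\hat\varphi(y))_{y\in Y}$, and discard the nonnegative block
within $Y$. This gives
\begin{equation}\label{eq:raise}
 \lambda_Q(X\cup Y)\ge\tfrac12\Bigl(\lambda_Q+\sqrt{\lambda_Q^2+4S}\Bigr)
 \ge\lambda_Q+c\min(S,1).
\end{equation}

\emph{Mean of $S$.} Partition $\M$ into the Voronoi cells $V$ of a maximal
$(\eps/4)$-separated set, and let $\varphi(V)=\sum_{X_j\in V}\varphi_j$. Two
points of $Q$ in the same cell satisfy
$\int_QW(y,X_j)W(y,X_l)\,dy\ge c\eps^{-d}$. Each cell is joined by edges to a
bounded number of cells. Hence
\[
 n\int_Q\hat\varphi^2\ge\frac cm\sum_V\varphi(V)^2
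 \ge c\,\langle\varphi,A\varphi\rangle\ge c ,
\]
and so $\E[S\mid X]\ge ca$.

\emph{Variance of $S$.} We have
$\operatorname{Var}(S\mid X)=an\int_Q\hat\varphi^4
\le\|\hat\varphi\|_\infty^2\,\E[S\mid X]$. We claim that
$\|\hat\varphi\|_\infty^2=o(a)$. For $d\le2$, this follows from
$\hat\varphi(y)^2\le\|\mathbf a_y\|_2^2\le C/m$ and \eqref{eq:a}. For $d=3$, take
$s=\lceil1/\kappa\rceil$ and use Lemma~\ref{lem:nash}:
\[
 \varphi_i^2\le\lambda_Q^{-2s}(A^{2s})_{ii}\le CP^{2s}_{ii}
 \le C\kappa^{3/2}/m\le C\kappa^{5/2}.
\]
This is $o(a)$, since $a=a_0R^{-3/2}\kappa^2$. Also
$\|\hat\varphi\|_\infty\le C\|\varphi\|_\infty$, which proves the claim.
Chebyshev's inequality and \eqref{eq:raise} finish the proof.
\end{proof}

\subsection{Step 2 --- A gap between the best ball and most balls}

Choose a deterministic $\bar\lambda$ with
\[
 \sum_Q\Prob(\lambda_Q>\bar\lambda)\le N^{1/6}
 \le\sum_Q\Prob(\lambda_Q\ge\bar\lambda).
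\]
Call $Q$ \emph{exceptional} if $\lambda_Q>\bar\lambda$. The numbers
$p_Q=\Prob(\lambda_Q\ge\bar\lambda,\ \mathcal H)$ have sum at least $N^{1/6}/2$.

On $Q$, the process $X\cup Y$ is Poisson with intensity $(1+a)n$. Its likelihood
ratio $\mathcal L$ with respect to $X$ satisfies
\[
 \E\mathcal L^{13}=\exp\bigl(n\vol(Q)\,((1+a)^{13}-1-13a)\bigr)\le n^{Ca_0^2}.
\]
By Lemma~\ref{lem:sprinkle} and H\"older's inequality,
$\Prob(\lambda_Q\ge\bar\lambda+ca)\ge n^{-Ca_0^2}(p_Q/2)^{13/12}$. By convexity,
\[
 \sum_Q\Prob(\lambda_Q\ge\bar\lambda+ca)\ge c\,n^{-Ca_0^2}N^{1/12}\ge N^{1/24},
\]
provided that $a_0$ is small in terms of $\alpha$, $\M$ and $\eta$.

The balls split into a bounded number of classes of disjoint balls, and within a
class the $\lambda_Q$ are independent. Apply Chernoff's bound in each class, and
recall that $\lmax\ge\max_Q\lambda_Q$. Except with probability
$Ce^{-cN^{1/24}}$, we obtain
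\begin{equation}\label{eq:gap}
 \lmax\ge\bar\lambda+ca,\qquad
 \#\{\text{exceptional balls}\}\le CN^{1/6}.
\end{equation}
The Poisson process has exactly $n$ points with probability at least
$cn^{-1/2}$. So for the original sample, \eqref{eq:gap} and $\Omega$ hold
together with probability tending to one. We work on this event.

\subsection{Step 3 --- Decay away from the exceptional balls}

Choose $(C/r)$-Lipschitz functions $\chi_Q$, supported in $Q$, with
$\sum_Q\chi_Q^2=1$. For every vector $z$,
\[
 \langle z,Az\rangle=\sum_Q\langle\chi_Qz,A(\chi_Qz)\rangle
 +\tfrac12\sum_{i,j}A_{ij}z_iz_j\sum_Q(\chi_Q(X_i)-\chi_Q(X_j))^2 .
\]
The last term is at most $C(\eps/r)^2\|z\|^2$. Let $\Pi$ be the coordinate
projection onto the vertices that lie in no exceptional ball. By \eqref{eq:gap},
in the order of quadratic forms,
\begin{equation}\label{eq:ims}
 ca\,\Pi\preceq I-\tilde A+C(\eps/r)^2I .
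\end{equation}

Fix $i$. For each exceptional ball, with centre $o$, take the interval of radius
$3r$ around $\dM(X_i,o)$. The union $\mathcal I$ of these intervals has length
at most $CN^{1/6}r\le C\sqrt r$. Let $F(x)$ be the length of
$[0,\dM(X_i,x)]\setminus\mathcal I$. Then $F$ is $1$-Lipschitz, it is constant on
the $2\eps$-neighbourhood of each exceptional ball, and
$F(X_j)-F(X_i)\ge d_{ij}-C\sqrt r$.

Take $f_l=\theta F(X_l)$ with $0\le\theta\eps\le1$. The symmetric nonnegative
matrix $S^f-\tilde A$ has row sums $O(\theta^2\eps^2)$, and its rows vanish on
the exceptional balls. Hence $S^f\preceq\tilde A+C\theta^2\eps^2\Pi$. Put
$\tau=C\theta^2\eps^2/(ca)$. By \eqref{eq:a}, there is $c_R>0$ such that
$\theta\le c_R/t_*$ implies $\tau\le1$ and $\theta\eps\le1$. For such $\theta$,
\eqref{eq:ims} and $I-\tilde A\succeq0$ give
\[
 S^f\preceq\tilde A+\tau(I-\tilde A)+C\tau\frac{\eps^2}{r^2}I
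 \preceq\Bigl(1+\frac{C\theta^2\eps^2}{a_0R^{(4-d)/2}}\Bigr)I .
\]
Since $d<4$, we can choose $R$ so large that $k\log\mu(f)\le\omega\theta^2t$.
Lemma~\ref{lem:tilt} now proves Proposition~\ref{prop:decay}.

\subsection{Step 4 --- Conclusion}

Suppose that recovery holds in probability, so that $t\to0$, and that
$t\ge c't_*$ along a subsequence. Take $\omega=\frac12$ and $\theta=\theta_0/t$,
where $0<\theta_0\le c'c_\omega$ and $2\theta_0<\operatorname{diam}\M$. For pairs
with $d_{ij}\to2\theta_0$, Proposition~\ref{prop:decay} gives
\[
 4tD_{ij}(k)\ge8\theta_0^2-2\theta_0^2-o(1)=\tfrac32d_{ij}^2-o(1).
\]
This contradicts recovery and proves (b).

If $t\to0$ and $t/t_*\to\infty$, then $\theta=\theta_0/t$ is eventually allowed
for all fixed $\theta_0$ and $\omega$. With $\omega=\theta_0^{-2}$ we get
$4tD_{ij}(k)\ge4\theta_0d_{ij}-4-o(1)$. Since $\theta_0$ is arbitrary, this
proves (c). \qed

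\end{document}
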